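# Balance Has a Price: A Sharp Pool-Size Law for Client-Balanced Top-2 PEFT Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous federated fine-tuning personalizes a shared pool of modules through routing. In the recent Hermes framework, each client mixes two modules per block with softmax weights, and a client-specific bias equalizes how often it selects each module. We determine how much a larger pool can help such a router. We consider one block under squared loss, with $n\ge3$ clients that share an input distribution and have orthonormal target adaptations. If every client is balanced and routing is independent of the input being scored, the best loss of a pool of at most $M$ arbitrary modules is $\Theta(M^{-1/(n-2)})$, with absolute constants. Hence loss $\varepsilon$ requires $\Theta(1/\varepsilon)^{n-2}$ modules, and no finite pool is exact. In contrast, $n$ modules are exact when balance is required only across the federation. For a fixed pool and bounded scores, the lower bound extends to the Hermes router itself, up to terms that vanish as the horizon and batch size grow. The proof combines an entropy inequality for nearly straight paths with a random choice of projective charts.

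## 1 Introduction

Parameter-efficient fine-tuning (PEFT) lets clients adapt a frozen model by training small modules. Hermes (Anonymous, 2027) gives all clients the same pool of modules and lets each client choose its own composition. By default, a client selects two of three modules at each block, once per mini-batch, and combines their outputs with softmax weights. To keep modules from starving, every client runs its own copy of loss-free balancing (Wang et al., 2024).

The case for this design rests on an expressiveness result. Equation (2) of that paper shows that heterogeneous compositions are at least as good as any single PEFT type, provided a client chooses its parameters and activations freely. The shared model has neither freedom. Its parameters are common to all clients, and its bias makes each client keep visiting every module. The authors also enlarge the pool from three modules to six, which raises a natural question: *how far can a larger or better pool improve a router that is balanced on every client?*

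We answer this question for a single block, up to an absolute constant. The lower bound places no restriction on the type, size or norm of the modules. It therefore applies however the pool was trained or aggregated. Our contributions are as follows.

- For $n\ge3$ orthonormal targets on a common input distribution, we prove that input-independent balanced Top-2 routing has optimal squared loss $\Theta(M^{-1/(n-2)})$. The constants depend on neither $n$, $M$ nor the dimension.
- We transfer the lower bound to the Hermes router with a fixed pool and bounded, possibly input-dependent scores, with explicit horizon and batch-size corrections. The same router attains the rate with constant client-specific scores and a small temperature.
- We identify the responsible design choices. In the same model, a finite pool becomes exact if balance is pooled across clients, if weights may be negative, or if three modules are active.

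## 2 Motivation

**Block model.** Fix one block and $n\ge3$ clients. All clients draw inputs $z$ from the same distribution. Client $i$ needs the block output to change by $v_i(z)\in\mathbb R^d$, and we assume that $v_1(z),\dots,v_n(z)$ are orthonormal for every $z$.

A *pool* is a list of measurable maps $\Delta_1,\dots,\Delta_M$ into $\mathbb R^d$. These are the residuals in the block-level interface of Hermes. A *composition* is a $k$-set $S\subseteq[M]$ with convex weights $\alpha$. We admit zero weights as limits of softmax weights. The loss of a composition is

$$\mathcal L_i(S,\alpha)=\mathbb E_z\Big\|\sum_{m\in S}\alpha_m\Delta_m(z)-v_i(z)\Big\|^2 .\tag{1}$$

Leaving the block unchanged costs $1$.

A *policy* $\nu_i$ is a distribution over compositions. Its maximal load violation is

$$V(\nu_i)=\frac Mk\max_m\Pr_{\nu_i}(m\in S)-1 ,$$

and it is *balanced* if $V(\nu_i)=0$. Let $\mathcal R_k(n,M)$ be the infimum of $\frac1n\sum_i\mathbb E_{\nu_i}\mathcal L_i$ over pools of at most $M$ modules and balanced policies.

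**Why balance is forced.** At step $t$, a Hermes client selects the $k$ largest logits $s_m^t+b_m^t$ and weights them by a softmax at temperature $\tau$. The score $s^t_m$ collects the feature and gradient signals. The bias starts at zero and evolves as

$$b_m^{t+1}=b_m^t+\gamma_b\Big(1-\frac Mk\mathbf 1\{m\in S^t\}\Big),\qquad\gamma_b>0.\tag{2}$$

We say that the scores have *range at most $D$* if $\max_m s_m^t-\min_m s_m^t\le D$ at every step. The violation over any $T$ consecutive steps is then $O(1/T)$, however strongly the client prefers some modules (Lemma D.1).

**Why balance conflicts with personalization.** Fix an input and suppose that balanced Top-2 routing were exact. Each $v_i$ would lie on every segment that client $i$ uses. Every closed halfspace containing $v_i$ would therefore contain at least half of the pool.

If a module lay off the line $v_1v_2$, two disjoint closed halfspaces containing $v_1$ and $v_2$ could both avoid it, which is impossible. So the pool lies on that line and cannot serve $v_3$. This is the classical uniqueness of a centre of halfspace symmetry (Zuo & Serfling, 2000). It rules out exactness but gives no rate.

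## 3 Main Results

### 3.1 The pool-size law

Throughout, $c_0=1/36000$ and logarithms are natural.

**Theorem 3.1 (Pool-size law).** *In the block model, let $n\ge3$, $M\ge2$ and $k=2$.*

*(a) Every pool of $M$ modules and all policies satisfy*

$$\frac1n\sum_{i=1}^n\big(\mathbb E_{\nu_i}\mathcal L_i+V(\nu_i)\big)\ge c_0M^{-1/(n-2)}.$$

*(b) Some pool of at most $M$ modules admits balanced policies under which every client has loss at most $96M^{-1/(n-2)}$.*

*Consequently,*

$$c_0M^{-1/(n-2)}\le\mathcal R_2(n,M)\le96M^{-1/(n-2)}.$$

**Interpretation.** The smallest pool that achieves loss $\varepsilon\in(0,1)$ has between $(c_0/\varepsilon)^{n-2}$ and $\lceil(96/\varepsilon)^{n-2}\rceil$ modules. The loss decays as $M^{-1/2}$ for four tasks and as $M^{-1/14}$ for sixteen. Part (a) also covers approximate balance: a smaller loss must be paid for by a comparable load violation.

Orthonormality only fixes the scale. If the Gram matrix of the targets always has its eigenvalues in $[a,A]$ with $a>0$, a linear change of coordinates multiplies the two bounds on $\mathcal R_2$ by $a$ and $A$.

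### 3.2 Guarantees for the Hermes router

**Theorem 3.2 (Limits of the biased router).** *In the block model, fix a pool of $M\ge2$ modules. Let each client run (2) with $k=2$ and arbitrary scores of range at most $D$. Consider any $T$ consecutive steps, and put*

$$\Phi=c_0M^{-1/(n-2)}-\frac{2D/\gamma_b+M}{T}.$$

*(a) For every realization, the loss (1), averaged over clients and steps, is at least $\Phi$.*

*(b) Suppose that each step draws $B$ fresh i.i.d. inputs, on which the scores may depend. The expected average loss on those same inputs is at least $(1-1/e)\Phi-2\log(M)/B$.*

*Conversely, for every $M\ge2$ and $\gamma_b>0$, there are a pool of at most $M$ modules, constant client-specific scores and a temperature for which every client has long-run average loss at most $96M^{-1/(n-2)}$.*

**Interpretation.** A better gating network cannot remove the floor as long as its scores stay bounded and one decision covers a large batch. The strength $\gamma_b$ affects only the transient term.

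### 3.3 Proof overview

The construction (Appendix B) indexes modules by a box of side $\ell$ in $\mathbb Z^{n-2}$. Each client matches the box to a translate of itself. Only boundary modules are left unmatched, so the loss is $O(1/\ell)$ on average.

The lower bound (Appendix C) shows that every good pool is about as large as this box. The pairs used by one client define $M$ directions on the sphere $S^{n-2}$. Each other client permutes these directions and pushes them towards its own coordinate axis. In a suitable projective chart, small loss yields long, nearly straight paths along $n-2$ axes. An entropy inequality then shows that paths of length $\ell$ need $\Omega(\ell)^{n-2}$ points.

Two difficulties arise. Step lengths can vary over arbitrarily many scales, and a fixed chart can amplify errors. We handle the first by integrating over all levels of Gaussian noise, and the second by choosing charts at random.

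## 4 Ablations

We now change one design choice at a time. The proofs are in Appendix D.3.

**Proposition 4.1.** *In the block model, the following hold.*

| Variant | Optimal loss |
|---|---|
| Top-2, convex weights, balance on each client | $\Theta(M^{-1/(n-2)})$ |
| (i) Top-1 | $1-1/n$ for every $M$ |
| (ii) Top-3 | $0$ with $2n\cdot6^{n-2}$ modules |
| (iii) Balance required only on average over clients | $0$ with $n$ modules |
| (iv) Signed weights | $0$ with $2^n$ modules |

Row (iii) is the practical lesson. Keeping all modules in use across the federation costs nothing in this model. The floor comes from asking each client to use all of them.

## 5 Conclusion

For one block with orthonormal targets, we determined the best loss of a shared pool under client-balanced Top-2 routing, up to an absolute constant. Enlarging the pool helps only at the rate $M^{-1/(n-2)}$. Balancing across clients removes the obstruction.

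## A Related Work

**Load balancing and specialization.** Wang et al. (2024) introduced bias-based balancing and the violation measure used here. Han & Zhong (2025) analyze the procedure as a primal–dual method and prove approximate balance. Our elementary Lemma D.1 is in the same spirit. Qiu et al. (2025) observed experimentally that balancing within small, single-domain batches inhibits specialization, and that global balancing restores it. Theorem 3.1 and Proposition 4.1(iii) give a sharp form of this observation in our model.

**Locally decodable codes.** A balanced policy recovers a target from $k$ positions, each of which is queried equally often. It is thus a smooth decoder in the sense of Katz & Trevisan (2000). Two-query codes need exponential length (Goldreich et al., 2006; Kerenidis & de Wolf, 2004; Dvir & Shpilka, 2007).

The closest mathematical work is that of Briët et al. (2014) on approximate decoding over the reals. They prove length bounds $2^{\Omega(\sqrt n)}$ for constant accuracy and matching density, and $2^{\Omega(n)}$ in some cases. Their decoders may use signed coefficients, for which the Hadamard code is exact at length $2^n$. No bound for that class can therefore grow without limit as $\varepsilon\to0$. Our bound $(c_0/\varepsilon)^{n-2}$ uses convexity of the weights, and its exponent is exact.

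**Entropy and nearly parallel curves.** Heat-flow proofs of Loomis–Whitney-type inequalities appear in Carlen et al. (2004) and Bennett et al. (2006). Guth (2014) treats nearly axis-parallel Lipschitz curves, with a loss that depends on the range of scales. We follow the heat-flow approach through the identity of Guo et al. (2005), and obtain an error term independent of both scale and dimension. Our charts use the correlated sampling scheme of Kleinberg & Tardos (2002).

## B Construction

All modules below are fixed linear combinations of the targets, so we suppress $z$.

**Lemma B.1 (Nearly perfect matchings).** *For every integer $\ell\ge1$, there are a pool of $P=2n\ell^{n-2}$ modules and an even integer $U<2P/\ell$ with the following property. Each client $i$ has a matching that covers all but exactly $U$ modules, and $v_i$ is a convex combination, with positive weights, of each matched pair.*

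*Proof.* **Step 1: Define the modules.** Put $N=n-1$ and $\delta=1/(N\ell^2)$. For $g\in\mathbb Z^N$ with mean coordinate $\bar g$, let

$$y^\pm(g)=\sum_{i=1}^N e^{\delta g_i}v_i-N e^{\delta\bar g\mp\delta/(2N)}v_n .$$

Let $\Lambda(y)$ be the sum of the coefficients of $y$ in the basis $v_1,\dots,v_n$. Then

$$\Lambda(y^\pm(g))=Ne^{\delta\bar g}\Big(\frac1N\sum_{i=1}^N e^{\delta(g_i-\bar g)}-e^{\mp\delta/(2N)}\Big).$$

Let $G=\{0,\dots,\ell-1\}^{N-1}\times\{0\}$. For $g\in G$, the average in parentheses is at least $1$ by Jensen's inequality. By Hoeffding's lemma it is at most $e^{\delta^2\ell^2/8}=e^{\delta/(8N)}$. Hence $\Lambda(y^+(g))>0>\Lambda(y^-(g))$. Take the $2\ell^{n-2}$ modules

$$\theta^\pm(g)=y^\pm(g)/\Lambda(y^\pm(g)),\qquad g\in G.$$

**Step 2: Find the matchings.** Direct substitution gives three facts:

- $y^+(g)-y^-(g)$ is a positive multiple of $v_n$.
- $y^+(g)-y^-(g-e_i)$ is a positive multiple of $v_i$ for $i\le N$.
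- $y^-(g+\mathbf 1)=e^\delta y^-(g)$.

Suppose that $g,g'\in G$ and $y^+(g)-a\,y^-(g')=b\,v_i$ with $a,b>0$. The signs in Step 1 make $v_i$ a positive combination of $\theta^+(g)$ and $\theta^-(g')$. Applying $\Lambda$ shows that the two weights sum to one.

We may therefore match $\theta^+(g)$ with $\theta^-(g')$ as follows, whenever both indices lie in $G$.

| Client | $g'$ | Unmatched modules |
|---|---|---|
| $n$ | $g$ | $0$ |
| $i<N$ | $g-e_i$ | $2\ell^{n-3}$ |
| $N$ | $g-e_N+\mathbf 1$ | at most $2(n-2)\ell^{n-3}$ |

**Step 3: Symmetrize.** Take the disjoint union of the $n$ pools obtained by cyclically relabelling the targets. Each client plays each role once. All clients thus leave the same even number $U\le4(n-2)\ell^{n-3}<2P/\ell$ of modules unmatched. ∎

**Proof of Theorem 3.1(b).** Add $U$ zero modules to the pool of Lemma B.1. Each client pairs its unmatched modules with these and puts all weight on the zero module, at loss $1$. The result is a perfect matching, and the uniform distribution on its pairs is balanced. The pool has at most $4n\ell^{n-2}$ modules, and every client has loss $2U/(P+U)<4/\ell$.

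Put $t=(M/4n)^{1/(n-2)}$. Since $(4n)^{1/(n-2)}\le12$, we have $t\ge M^{1/(n-2)}/12$. If $t\ge1$, choose $\ell=\lfloor t\rfloor\ge t/2$. The loss is then less than $8/t\le96M^{-1/(n-2)}$. If $t<1$, two zero modules give loss $1<12M^{-1/(n-2)}$. ∎

## C Lower Bound

### C.1 Entropy along nearly straight paths

Let $X$ be a finitely supported random vector in $\mathbb R^N$, and let $Z$ be an independent standard Gaussian vector. Define

$$J_j(X)=\frac12\int_0^\infty\mathbb E\operatorname{Var}\big(X_j\mid\sqrt sX+Z\big)\,ds .$$

Guo et al. (2005) prove that $\frac{d}{ds}I(X;\sqrt sX+Z)=\frac12\sum_j\mathbb E\operatorname{Var}(X_j\mid\sqrt sX+Z)$. The mutual information increases from $0$ to the entropy $H(X)$, so

$$\sum_{j=1}^NJ_j(X)=H(X).\tag{3}$$

Further conditioning reduces expected variance. If the law of $X$ is a mixture of the laws of vectors $X^{(a)}$ with weights $p_a$, then

$$J_j(X)\ge\sum_ap_aJ_j(X^{(a)}).\tag{4}$$

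**Lemma C.1 (Path entropy).** *Let $X$ be uniform on $y_1,\dots,y_q$, where $y_{t+1}-y_t=\mu_t(e_j+\zeta_t)$ with $\mu_t>0$ and $\zeta_t\perp e_j$. Then*

$$J_j(X)\ge\log q-6\sum_t\|\zeta_t\|^2 .$$

*Proof.* **Step 1: Use two posterior samples.** The points are distinct, so $H(X)=\log q$. Let $Y=\sqrt sX+Z$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Write $\perp$ for the component orthogonal to $e_j$. By (3),

$$\log q-J_j(X)=\frac14\int_0^\infty\mathbb E\|X_\perp-X'_\perp\|^2\,ds.\tag{5}$$

**Step 2: Compare with the $j$th coordinate.** Let $I$ be the set of steps between $X$ and $X'$, and put $W=|X_j-X'_j|=\sum_{t\in I}\mu_t$. By Cauchy–Schwarz,

$$\|X_\perp-X'_\perp\|^2\le W\sum_{t\in I}\mu_t\|\zeta_t\|^2\le\sum_t\|\zeta_t\|^2\,\mu_tW\mathbf 1\{W\ge\mu_t\}.$$

**Step 3: Integrate over scales.** The pair $(X',Y)$ has the same law as $(X,Y)$. Hence $Z'=Y-\sqrt sX'$ is standard Gaussian, and $\sqrt s\,W=|Z_j-Z_j'|$. Minkowski's inequality gives $\mathbb EW\le2s^{-1/2}$ and $\mathbb EW^3\le16s^{-3/2}$.

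For $\mu>0$ we have $\mu W\mathbf 1\{W\ge\mu\}\le\min\{\mu W,W^3/\mu\}$. Substituting $u=\mu^2s$ gives

$$\int_0^\infty\mathbb E\big[\mu W\mathbf 1\{W\ge\mu\}\big]ds\le\int_0^\infty\min\{2u^{-1/2},16u^{-3/2}\}\,du=8\sqrt8<24 .$$

Inserting this into (5) proves the claim. ∎

**Bridge.** Lemma C.1 concerns paths in flat space. The paths produced by a pool lie on a sphere, so we next flatten them.

### C.2 Random charts

Let $N\ge2$. A *label* is a pair $(r,\pm)$ with $r\in[N]$. A unit vector $x$ defines the probability vector $w_{r,\pm}(x)=\max\{\pm x_r,0\}^2$ on labels.

Draw one i.i.d. sequence of pairs, each consisting of a uniform label and an independent uniform threshold in $[0,1]$. Assign to $x$ the first label $a$ whose threshold is below $w_a(x)$. The label of $x$ then has law $w(x)$.

For two vectors $x,x'$, consider the first draw accepted by either one. It is accepted by both with probability $(1-t)/(1+t)\ge1-2t$, where $t=\frac12\|w(x)-w(x')\|_1$. Therefore

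$$\Pr(\text{the labels of }x,x'\text{ differ})\le\|w(x)-w(x')\|_1.\tag{6}$$

Let $r(x)$ be the coordinate in the label of $x$, and define the chart point $y(x)=x/|x_{r(x)}|$.

**Lemma C.2 (One step in a random chart).** *Let $x,x'$ be unit vectors, where $x'$ is a positive multiple of $x+\lambda(e_j+\xi)$ with $\lambda>0$. Put $r=r(x)$ and $\eta=\xi-(\xi_r/x_r)x$.*

*(i) If the labels agree and $r\ne j$, then $y(x')-y(x)$ is a positive multiple of $e_j+\eta$.*

*(ii) $\mathbb E\|\eta\|^2\le2\|\xi\|^2$.*

*(iii) If $\|\xi\|\le1/2$, the labels differ with probability at most $8(x'_j-x_j)+114\|\xi\|^2$.*

*Proof.* **Step 1: Compute the displacement.** Let $h=x+\lambda(e_j+\xi)$. Under the hypotheses of (i), $h_r=x_r+\lambda\xi_r$ has the sign of $x_r$. Thus

$$y(x')-y(x)=\frac{h-(h_r/x_r)x}{|h_r|}=\frac{\lambda}{|h_r|}(e_j+\eta).$$

**Step 2: Average the distortion.** Coordinate $r$ is chosen with probability $x_r^2$, so

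$$\mathbb E\|\eta\|^2=\|\xi\|^2-2\langle\xi,x\rangle^2+\sum_{r:\,x_r\neq0}\xi_r^2\le2\|\xi\|^2 .$$

**Step 3: Bound the change of label.** We may assume $x'\ne x$. Put $f=e_j+\xi$, so that $\|f\|\ge1/2$. The point $x'$ lies on a shortest spherical arc from $x$ to $f/\|f\|$. If these two points are antipodal, choose any such arc.

Traverse the arc from $x$ to $x'$ at unit speed, and call the moving point $u$. Let $a$ and $a'$ be the projections of $e_j$ and $f$ onto $u^\perp$. In the interior of the arc,

$$\dot u=\frac{a'}{\|a'\|},\qquad\|a-a'\|\le\|\xi\|,\qquad\|a'\|\ge\tfrac12\sin\varphi,$$

where the angle $\varphi$ between $u$ and $f$ decreases at unit speed. It follows that $\dot u_j=\langle a,\dot u\rangle\ge\|a'\|-\|\xi\|$, and hence

$$\|a\|\le\|a'\|+\|\xi\|\le2\dot u_j+3\|\xi\|-\tfrac12\sin\varphi .$$

Since $|\dot u_j|\le\|a\|=(1-u_j^2)^{1/2}$, we also have

$$\Big\|\frac d{dt}w(u)\Big\|_1=2\sum_r|u_r\dot u_r|\le2|\dot u_j|+2(1-u_j^2)^{1/2}\le4\|a\|.$$

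Finally, $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$ gives

$$\int_0^\pi\big(3\|\xi\|-\tfrac12\sin\varphi\big)_+d\varphi\le2\int_0^\infty\big(3\|\xi\|-\varphi/\pi\big)_+d\varphi=9\pi\|\xi\|^2 .$$

Integrating along the arc yields $\|w(x)-w(x')\|_1\le8(x'_j-x_j)+36\pi\|\xi\|^2$. Now apply (6). ∎

**Bridge.** The first term in (iii) sums to zero along a permutation. This is where balance will be used.

### C.3 Permutations that drift towards the axes

**Proposition C.3.** *Let $N\ge2$, let $x_1,\dots,x_M\in\mathbb R^N$ be unit vectors, and let $\sigma_1,\dots,\sigma_N$ be permutations of $[M]$. Suppose that each $x_{\sigma_j(m)}$ is a positive multiple of $x_m+\lambda_{j,m}(e_j+\xi_{j,m})$ with $\lambda_{j,m}>0$. Then*

$$\Xi:=\sum_{j,m}\min\{1,\|\xi_{j,m}\|^2\}\ge\frac{N-1}{2000}\,M^{1-1/(N-1)} .$$

*Proof.* **Step 1: Assign costs.** Draw the labels and put $y_m=y(x_m)$. Call the arc $m\to\sigma_j(m)$ *relevant* if $r(x_m)\ne j$. Call it *good* if it is relevant, its endpoints have the same label, and its vector $\eta$ from Lemma C.2 satisfies $\|\eta\|\le1/2$.

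By Lemma C.2(i), a good arc satisfies

$$y_{\sigma_j(m)}-y_m=\mu(e_j+\zeta),\qquad\mu>0,\quad\zeta\perp e_j,\quad\|\zeta\|\le2\|\eta\|\le1.$$

Give good arcs cost $\|\zeta\|^2$, other relevant arcs cost $1$, and irrelevant arcs cost $0$. Every cost is at most $1$, and also at most $\mathbf 1\{\text{labels differ}\}+4\|\eta\|^2$.

**Step 2: Bound the total cost.** The expected cost of each arc is at most

$$8\langle x_{\sigma_j(m)}-x_m,e_j\rangle+122\min\{1,\|\xi_{j,m}\|^2\}.$$

For $\|\xi_{j,m}\|\le1/2$, this follows from Lemma C.2(ii) and (iii). Otherwise the displayed quantity exceeds $-16+122/4>1$.

Because $\sigma_j$ is a permutation, the first term sums to zero over $m$. We may therefore fix labels for which the total cost is at most $122\,\Xi$.

**Step 3: Cut the paths into pieces.** Let $A_j=\{m:r(x_m)\ne j\}$. Each $m$ is excluded from exactly one of these sets, so $\sum_j|A_j|=(N-1)M$.

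Good $j$-arcs stay in $A_j$ and strictly increase the $j$th chart coordinate. They therefore partition $A_j$ into directed paths, possibly consisting of single vertices. The arc leaving the last vertex of each path has cost $1$.

Walk along each path. Close the current piece as soon as the arcs leaving its vertices have total cost at least $1/6$. This partitions $A_j$ into a family $\mathcal Q_j$ of subpaths, each with internal cost less than $1/6$. Every piece accounts for cost at least $1/6$, so the total number of pieces satisfies

$$K:=\sum_j|\mathcal Q_j|\le732\,\Xi .$$

**Step 4: Compare entropies.** Let $X=y_m$ for a uniform $m\in[M]$. For each $j$, apply (4) to the partition of $[M]$ into the pieces of $\mathcal Q_j$ and the remainder $[M]\setminus A_j$. The remainder contributes a nonnegative amount. By (3) and Lemma C.1,

$$\log M\ge H(X)\ge\sum_j\sum_{Q\in\mathcal Q_j}\frac{|Q|}M(\log|Q|-1)\ge(N-1)\Big(\log\frac{(N-1)M}K-1\Big).$$

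The last inequality uses convexity of $q\log q$ and the fact that the sizes of the $K$ pieces sum to $(N-1)M$. Rearranging gives $K\ge e^{-1}(N-1)M^{1-1/(N-1)}$. Since $732e<2000$, the claim follows. ∎

### C.4 From a pool to the sphere

Fix an input and write $\theta_m=\Delta_m(z)$. Define the truncated loss of a pair by

$$\kappa_i(m,m')=\min\big\{1,\operatorname{dist}(v_i,[\theta_m,\theta_{m'}])^2\big\}.$$

**Proposition C.4.** *For all permutations $\pi_1,\dots,\pi_n$ of $[M]$,*

$$\frac1{nM}\sum_{i,m}\kappa_i(m,\pi_i(m))\ge c_0M^{-1/(n-2)}.$$

*Proof.* **Step 1: Normalize.** Put $E_i=\sum_m\kappa_i(m,\pi_i(m))$ and $E=\sum_iE_i$. Relabel the clients so that $E_n\le E/n$, and put $N=n-1$.

Apply the contraction $x\mapsto(\langle x,v_j\rangle)_{j\le N}$. It sends $v_j$ to $e_j$ for $j\le N$, sends $v_n$ to $0$, and increases no error.

Use separate copies $\theta_m$ and $\tilde\theta_m$ of the pool for the first and second members of a pair. Reindex the second copy so that $\pi_n$ is the identity. On each segment $[\theta_m,\tilde\theta_{\pi_i(m)}]$, choose the point nearest to the $i$th target.

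The errors are continuous in the endpoints and the weights. By perturbing these and passing to the limit at the end, we may assume that every segment is nondegenerate and that every chosen point is interior.

**Step 2: Define the directions.** Let $p_m$ be the point chosen for client $n$ on $[\theta_m,\tilde\theta_m]$. There are a unit vector $x_m$ and numbers $\rho_m,\tilde\rho_m>0$ with

$$\theta_m=p_m+\rho_mx_m,\qquad\tilde\theta_m=p_m-\tilde\rho_mx_m .$$

Fix $j\le N$ and put $m'=\pi_j(m)$. The point chosen for client $j$ has the form $q=\alpha\theta_m+(1-\alpha)\tilde\theta_{m'}$ with $0<\alpha<1$. Substitution gives

$$\alpha\rho_mx_m=(1-\alpha)\tilde\rho_{m'}x_{m'}+e_j+\xi,\qquad\xi=(q-e_j)-\alpha p_m-(1-\alpha)p_{m'} .$$

Thus Proposition C.3 applies with $\sigma_j=\pi_j^{-1}$.

**Step 3: Sum the errors.** We have $\|\xi\|^2\le2(\|q-e_j\|^2+\|p_m\|^2+\|p_{m'}\|^2)$. Truncating and summing gives

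$$\Xi\le\sum_{j\le N}(2E_j+4E_n)\le6E .$$

By Proposition C.3,

$$\frac E{nM}\ge\frac{n-2}{12000\,n}M^{-1/(n-2)}\ge c_0M^{-1/(n-2)}.\qquad∎$$

**Proof of Theorem 3.1(a).** Fix a client, and let $u=\max_m\Pr_{\nu_i}(m\in S)\ge2/M$. Define

$$Q_{mm'}=\frac{\Pr(S=\{m,m'\})}u\quad(m\ne m'),\qquad Q_{mm}=1-\frac{\Pr(m\in S)}u .$$

This matrix is doubly stochastic. Since $\kappa_i\le1$,

$$\frac1M\sum_{m,m'}Q_{mm'}\kappa_i(m,m')\le\frac2{Mu}\mathbb E_{\nu_i}\kappa_i(S)+1-\frac2{Mu}\le\mathbb E_{\nu_i}\kappa_i(S)+V(\nu_i).$$

By Birkhoff's theorem, $Q$ is a convex combination of permutation matrices. Some permutation $\pi_i$ therefore has average truncated loss at most the left-hand side. Apply Proposition C.4 at each input, and then integrate over $z$. With $\bar\kappa_i(S)=\mathbb E_z\kappa_i(S)$, we obtain

$$\frac1n\sum_i\big(\mathbb E_{\nu_i}\bar\kappa_i(S)+V(\nu_i)\big)\ge c_0M^{-1/(n-2)}.\tag{7}$$

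The theorem follows because $\mathcal L_i(S,\alpha)\ge\bar\kappa_i(S)$. ∎

## D Router Analysis and Ablations

### D.1 The bias enforces balance

**Lemma D.1.** *Under (2), with $k=2$ and scores of range at most $D$, the empirical policy of any $T$ consecutive steps has $V\le(2D/\gamma_b+M)/T$.*

*Proof.* Let $N_m$ count the selections of module $m$ so far, and put $h=\gamma_bM/2$. Up to a term common to all modules, the bias of $m$ equals $-hN_m$.

The difference $N_m-N_{m'}$ increases only when $m$ is selected and $m'$ is not. This requires $h(N_m-N_{m'})\le D$. Hence $|N_m-N_{m'}|\le D/h+1$ at all times.

Within a window, two counts therefore differ by at most $2(D/h+1)$. Their mean is $2T/M$, so

$$V\le\frac M{2T}\cdot2\Big(\frac Dh+1\Big)=\frac{2D/\gamma_b+M}T.\qquad∎$$

### D.2 Proof of Theorem 3.2

**Step 1: Population loss.** Apply (7) to the empirical policies of the window and use Lemma D.1. For every realization, the average of $\bar\kappa_i(S_i^t)$ is at least $\Phi$. This proves (a).

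**Step 2: Loss on the routed batch.** Put $a=1-1/e$. For a fixed pair $S$, let $\hat\kappa_i(S)$ be the mean truncated loss over the $B$ fresh inputs. Since $e^{-x}\le1-ax$ on $[0,1]$,

$$\mathbb E\exp\big(B(a\bar\kappa_i(S)-\hat\kappa_i(S))\big)\le1 .$$

There are fewer than $M^2$ pairs, so Jensen's inequality gives

$$\mathbb E\max_S\big(a\bar\kappa_i(S)-\hat\kappa_i(S)\big)\le\frac{2\log M}B .$$

This bound covers every way of choosing $S$ from the batch. Whatever weights are used, the batch loss is at least $\hat\kappa_i(S)$. Averaging and applying Step 1 proves (b).

**Step 3: Attain the rate.** Take the pool and perfect matchings from the proof of Theorem 3.1(b), and let $M'$ be the pool size. The loss bounds there are strict, so we may move all weights into $(0,1)$.

Fix a client and number its pairs $p=1,\dots,M'/2$. If pair $p$ has weights $(\alpha_p,1-\alpha_p)$, give its members the scores

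$$-p\gamma_b\pm\frac\tau2\log\frac{\alpha_p}{1-\alpha_p}.$$

Choose $\tau$ so small that every second term, for every client, has absolute value below $\gamma_b/2$. The pairs are then strictly ordered, and all scores lie in an interval of length less than $\gamma_bM'/2$.

By (2), a selected pair drops by $\gamma_bM'/2$ relative to all other modules. The router therefore visits the pairs in order and then repeats. The two members of a pair always have equal biases, so the softmax returns the prescribed weights. ∎

### D.3 Proof of Proposition 4.1

**(i)** A balanced Top-1 policy is uniform on the pool. Every vector $\theta$ satisfies $\frac1n\sum_i\|\theta-v_i\|^2\ge1-1/n$, with equality at the mean of the targets.

**(ii)** Use Lemma B.1 with $\ell=6$, so that $U<P/3$. Draw a uniform matched pair and add a third module with weight zero. With probability $3U/P$, choose it uniformly among the unmatched modules. Otherwise choose it uniformly among the other matched modules.

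Each unmatched module is selected with probability $3/P$. By symmetry, each matched module is selected with probability $(3-3U/P)/(P-U)=3/P$. The policy is thus balanced and exact.

**(iii)** Take $\Delta_i=v_i$. Client $i$ selects $\{i,i+1\}$ modulo $n$ and puts all weight on $i$. Every module is used by exactly two clients.

**(iv)** This is the Hadamard code. Take the modules $\sum_ix_iv_i$ for $x\in\{\pm1\}^n$. Client $i$ pairs modules that differ only in $x_i$ and uses the weights $\pm1/2$. ∎

## E Limitations

The results concern one block under squared loss, with a common input distribution and a shared, fixed pool. They apply block by block when the loss separates over blocks. They do not cover several blocks cooperating on one target. A client can also escape the bound by fine-tuning private copies of the modules, or by disabling the bias and keeping its best pair.

We have not optimized the constants. The lower bound is not numerically informative for pools of three or six modules, and we do not claim that it explains the measurements reported for Hermes. The matching construction uses modules whose norms grow with the pool. Finally, Proposition 4.1(ii) shows that a finite exact pool exists for Top-3 routing, but we have not determined its minimum size.
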